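# Private and Truthful Auctions for Packing and Covering Programs, with Application to Location-Private Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensing participant's location determines his cost for every bundle of tasks. An auction that protects the location must therefore hide, and truthfully elicit, a whole cost vector. The exponential mechanism does both, but it is intractable when the assignment problem is NP-hard. We give an efficient substitute for every feasible mixed packing and covering program whose constraints are public and have no coefficient above the right-hand side. Any procedure that rounds nearly feasible points while scaling expectations by α becomes a mechanism with the same factor α. The mechanism is always feasible, exactly truthful in expectation, and purely differentially private in the metric sense. With m constraints, N options, k winners and a fixed rounding tolerance, its additive loss is O(α(k log N + m)/ε) up to one logarithmic factor, which cannot be removed in general. The expected number of real arithmetic operations is polynomial in the instance size and in ε times the cost bound.**

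## I. Introduction

In crowdsourced sensing, an administrator pays mobile users to take measurements at specified sites. Their costs depend on where they live or work, so the outcome of an auction reveals something about those places. Jin and Zhang [1] demonstrated this leak and proposed PriCSS, which aims at privacy, low social cost and truthfulness together.

In PriCSS, each participant names one bundle and one price, and the privacy and incentive guarantees concern that price. A location, however, determines the cost of every bundle, and hence also the bundle a participant would name. To protect it, the administrator should choose the bundles herself. Each participant then has a private vector of costs, which may be exponentially long.

Two general tools address parts of this problem. The exponential mechanism [2] is private and can be made truthful [3]. It loses $O(k\log N/\varepsilon)$ when choosing $k$ of $N$ options, but Huang and Kannan [3] implement it efficiently only in special cases. The method of Lavi and Swamy [4] converts LP rounding into efficient truthful mechanisms, but gives no privacy.

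This paper presents GiPS (Gibbs-Price Selection), which combines the guarantees of both tools for packing and covering programs. We assume public constraints with coefficients at most the right-hand side, costs bounded by $C$, and a rounding procedure of the Lavi–Swamy type. GiPS then achieves the following objectives.

- **Differential location privacy.** The entire assignment can be published with pure metric differential privacy for each participant's cost vector.
- **Approximate social cost minimization.** The factor of the rounding procedure is preserved. For fixed tolerance and $m=O(k\log N)$, the additive loss before scaling is within one logarithmic factor of the bound for the exponential mechanism.
- **Truthfulness.** No misreport increases a participant's expected utility, and a truthful participant never makes a loss.
- **Efficiency.** The expected time, with exact real arithmetic, is polynomial in the instance size and $\varepsilon C$.

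The main idea is to run the exponential mechanism on the $m$ dual prices and let each participant respond to them at random. This distribution of prices has two useful properties. Translating one price shows that the corresponding constraint is nearly met, even with unit supply. Prékopa's theorem shows that the average response is the gradient of a concave function, which gives truthfulness. A repair step then removes the rare infeasible outcomes without destroying this gradient structure.

## II. Related Work

PriCSS builds on the iterated exponential mechanism of Gupta et al. [5]. Other private sensing auctions use single-minded bidders [6], [7] or a separate bid for each task [7].

Huang and Kannan [3] is the closest work in its goals. They give an exact efficient implementation for spanning trees, and an approximately truthful, approximately private one for matchings. The private VCG mechanism of [8] enumerates all outcomes. Truthful multidimensional covering without privacy is studied in [9]. We know of no earlier efficient, private and exactly truthful mechanism for general packing and covering programs with an additive loss of the order proved here.

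Private prices followed by individual responses appear in jointly private optimization [10], [11]. Those results hide each allocation from the other agents and rely on large supply. They are approximately truthful, apart from an exactly truthful online algorithm in [11]. The auction in [12] samples prices by revenue and is approximately truthful. Private LP solvers without incentives appear in [13], [14]. Chen, Sridharan and Steurer [15] also make the exponential mechanism efficient by sampling in a low-dimensional space. They use sketches of primal solutions and do not consider incentives.

We borrow several techniques. Bernoulli factories were brought to mechanism design in [16]. Our payments estimate Rochet's integral [17] at a random point, as in [18]. Our sampler combines the grid walk of [19] with the exact correction of [20].

## III. System and Adversary Models

### A. System Model

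There are $n$ risk-neutral participants. Participant $i$ has a public finite *menu* $M_i$ of options. The menus are disjoint, their union is $M$, and $N=|M|$. Option $e\in M_i$ has a private cost $c_e$ in a public interval $[c_{\min},c_{\max}]\subseteq[-C,C]$. Staying idle costs zero, and negative costs represent values. We write $c_i=(c_e)_{e\in M_i}$.

An outcome is a vector $z$ in a public feasible set $Z\subseteq\mathbb R_+^M$. It costs participant $i$ the amount $\langle c_i,z_i\rangle$, and its social cost is $\langle c,z\rangle$.

In the *sensing model*, which follows [1], there are $m$ subtasks at public sites, grouped into chronologically ordered tasks. An option is a round trip from the participant's base through at most $\gamma\le m$ subtasks of distinct tasks, in chronological order. Every such trip is on every menu. A trip with $s$ stops and length $d$ costs $\kappa s+\rho d$, for public $\kappa\ge0$ and $\rho>0$. Participants report their bases, which lie in a public bounded region.

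### B. Adversary Model

The administrator is trusted. She publishes $z$ and pays each participant confidentially. An attacker targeting $i$ sees $z$, together with the reports and payments of everyone except $i$. He does not see internal computations or their duration.

**Definition 1.** A randomized output $F(c)$ is *$\varepsilon$-private for $i$* if, whenever $c$ and $c'$ differ only in $c_i$, every event $S$ satisfies
$$\Pr[F(c)\in S]\le e^{\varepsilon\|c_i-c_i'\|_\infty}\Pr[F(c')\in S].$$
It is *$\varepsilon$-private* if this holds for every $i$.

This implies ordinary pure differential privacy with parameter $\varepsilon(c_{\max}-c_{\min})$. Moving a base by distance $d$ changes each trip cost by at most $2\rho d$. In the sensing model we therefore obtain $2\rho\varepsilon$-geo-indistinguishability [21].

## IV. Participant Selection without Privacy

The fractional assignments form the set
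$$\mathcal X=\Big\{x\in\mathbb R_+^M:\ \sum_{e\in M_i}x_e\le1\text{ for all }i\Big\}.$$

**Problem Formulation.** A public matrix $A\in[0,1]^{m\times M}$ describes $m\ge1$ constraints with right-hand side 1. Row $j$ is either a packing row ($\sigma_j=1$) or a covering row ($\sigma_j=-1$). For $\eta\ge0$, let
$$P_\eta=\{x\in\mathcal X:\ \sigma_j((Ax)_j-1)\le\eta\text{ for all }j\},\qquad P=P_0.$$
The relaxed problem is to minimize $\langle c,x\rangle$ over $P$.

We assume that a public rational point $x^\circ\in P$ is given by listing its support. For explicitly listed menus it can be found by linear programming, since $P$ does not depend on costs.

**Definition 2.** An *$(\alpha,\eta)$-rounding*, where $\alpha>0$, is a randomized polynomial-time algorithm that does not see the costs. It maps each rational $x\in P_\eta$, given by its support, to some $z\in Z$ with $\mathbb Ez=\alpha x$.

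Without privacy, one solves the relaxation, rounds the solution, and scales the VCG payments by $\alpha$ [4]. Section VIII constructs the roundings we need.

## V. Your Bundle Is No Secret

Two observations explain why simpler designs do not suffice.

**Case 1: Self-chosen bundles.** Take two tasks with one subtask each, $a$ and $b$. Participant 2 bids for $a$, participant 3 bids for $b$, and participant 1 bids for whichever is nearer. Under PriCSS, the winner set $\{1,3\}$ has positive probability when participant 1 is nearer to $a$. It is impossible when he is nearer to $b$. The two bases may be arbitrarily close, so Definition 1 fails for every $\varepsilon$.

**Case 2: Noisy costs.** One can add Laplace noise to every cost and then apply Section IV. Standard composition requires noise proportional to the menu size. Even a basic optimal solution can spread one participant over $m+1$ options and so reveal many comparisons among his costs. GiPS instead uses only logarithmically many random choices from each menu.

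## VI. Participant Selection with Differential Location Privacy

### A. Background

We use four published results.

**Fact 1** (Prékopa [22]). *Let $f(c,p)$ be jointly concave on $\mathbb R^M\times\mathbb R_+^m$, with $\int e^{f(c,p)}dp$ finite for all $c$. Then $\ln\int e^{f(c,p)}dp$ is concave in $c$.*

**Fact 2** (Huber [23]). *Let $K>1$. Given a coin of unknown bias $\varphi\le1/(2K)$, one can toss a coin of bias exactly $K\varphi$ using at most $19K$ tosses in expectation.*

**Fact 3** (Convex decomposition [24], [4]). *Let $y\ge0$ be rational and $Z'\subseteq\{0,1\}^d$. Suppose a polynomial-time algorithm finds, for every rational $w\ge0$, some $z\in Z'$ with $\langle w,z\rangle\le\langle w,y\rangle$. Then a distribution on $Z'$ with mean at most $y$ coordinatewise can be computed in polynomial time. The same holds with these last two inequalities reversed.*

**Fact 4** ([25], [26]). *For a log-concave probability measure $\mu$ on a convex body of diameter $D$, the surface separating a set $S$ from its complement has $\mu$-area at least $(2/D)\min\{\mu(S),1-\mu(S)\}$. A lazy reversible chain with conductance $\chi$ and smallest stationary probability $\nu_{\min}$ has relative pointwise error at most $(1-\chi^2/2)^t/\nu_{\min}$ after $t$ steps.*

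### B. Gibbs-Price Selection

Fix public weights $\omega_e>0$ with $\sum_e\omega_e\le1$, and let $\ell_e=\ln(1/\omega_e)$. For explicit menus we take $\omega_e=1/N$. Given $\varepsilon>0$ and a rational $\eta\in(0,1/2]$, set
$$T=\Big\lceil\frac{48}{\eta^2}\ln\frac{4mn(1+\varepsilon nC)}{\eta}\Big\rceil,\qquad \tau=\frac{\varepsilon}{8T},\qquad b_j=1+\frac{\sigma_j\eta}{2},$$
$$\theta=\frac1{2+2\varepsilon nC},\qquad \xi=\frac\eta n,\qquad K=\frac{1-\theta}{\theta\xi}.$$

For prices $p\in\mathbb R_+^m$, define
$$W_i(p)=1+\sum_{e\in M_i}\omega_e\exp\Big(-\tau c_e-\sum_j\sigma_jA_{je}p_j\Big).$$
The *response* $q_i(p)$ selects each option with probability proportional to its term in $W_i(p)$. It stays idle with probability $1/W_i(p)$. We treat idling as an option whose column of $A$ is zero. The responses together form a point $q(p)\in\mathcal X$.

Prices are drawn from the density $\pi_c\propto e^{f_c}$ on $\mathbb R_+^m$, where
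$$f_c(p)=-T\Big(\sum_j\sigma_jb_jp_j+\sum_i\ln W_i(p)\Big).$$
Let $\bar c$ denote the vector with every entry equal to $c_{\max}$.

---

**Algorithm 1** GiPS. All calls use independent randomness.

*Draw$(c)$:*

1. Sample $p\sim\pi_c$.
2. For each $i$, sample $T$ times independently from $q_i(p)$.
3. Return $Y\in\mathcal X$, where $TY_e$ is the number of times $e$ was sampled.

*Select$(c)$:* Write $\varphi(c)=\Pr[\mathrm{Draw}(c)\notin P_\eta]$.

4. With probability $1-\theta$, take $Y\leftarrow\mathrm{Draw}(c)$. Return $Y$ if $Y\in P_\eta$, and $x^\circ$ otherwise.
5. With the remaining probability $\theta$, toss a coin of bias $K\varphi(c)$ using Fact 2. On tails, return $x^\circ$. On heads, repeat $Y\leftarrow\mathrm{Draw}(c)$ until $Y\notin P_\eta$, and return $x^\circ+\xi(Y-x^\circ)$.

*Auction on reports $c$:*

6. Take $X\leftarrow\mathrm{Select}(c)$, round it to $z$, and publish $z$.
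7. Pay each participant his reported cost $\langle c_i,z_i\rangle$.
8. Choose a participant $J$ and a number $u\in[0,1]$ uniformly. Take $X'\leftarrow\mathrm{Select}(c_J+u(\bar c-c_J),\,c_{-J})$. Pay $J$ the bonus $n\alpha\langle\bar c-c_J,X'_J\rangle$.

---

Running time counts exact real operations, including $\exp$, $\ln$ and sampling a uniform real. Menus are *tractable* if, for the costs passed to Select, we can evaluate $W_i(p)$, sample $q_i(p)$, and compute an option's cost and column in polynomial time. We also require $\max_e\ell_e$ to be polynomially bounded. Explicit menus are tractable.

**Theorem 1.** *Consider a program as in Section IV with an $(\alpha,\eta)$-rounding. GiPS always outputs $z\in Z$ and has the following properties.*

1. *For every $i$, the outcome and all payments to the other participants are together $\varepsilon$-private for $i$.*
2. *For every $x\in P$,*
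$$\mathbb E\langle c,z\rangle\le\alpha\Big(\langle c,x\rangle+\frac{8T(\langle\ell,x\rangle+1)+8m+1}{\varepsilon}\Big).$$
3. *Truthful reporting maximizes expected utility, whatever the others report. It gives nonnegative utility in every realization.*
4. *For tractable menus, the expected running time is polynomial in the input size, $1/\eta$ and $\varepsilon C$.*

For explicit menus and an assignment $x$ with $k$ winners, $\langle\ell,x\rangle=k\ln N$.

## VII. Performance Analysis

We first show that GiPS is well defined and feasible. We then prove the four parts of Theorem 1 in order.

### A. Feasibility

For $x\in\mathcal X$, let $x_{i0}=1-\sum_{e\in M_i}x_e$ and
$$R(x)=\sum_ex_e\ln\frac{x_e}{\omega_e}+\sum_ix_{i0}\ln x_{i0}.$$

**Lemma 2.** *We have $-1\le R(x)\le\langle\ell,x\rangle$ on $\mathcal X$, and*
$$f_c(p)=T\min_{x\in\mathcal X}\Big[\tau\langle c,x\rangle+R(x)+\sum_j\sigma_jp_j\big((Ax)_j-b_j\big)\Big],\tag{1}$$
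*with the minimum attained at $q(p)$. For every $x\in P$,*
$$f_c(p)\le T\big(\tau\langle c,x\rangle+\langle\ell,x\rangle\big)-\|p\|_1.\tag{2}$$

*Proof:* Regard $x_i$ as a distribution on $M_i$ and the idle option. Expanding the relative entropy gives
$$\sum_i\mathrm{KL}(x_i\|q_i(p))=\tau\langle c,x\rangle+R(x)+\sum_j\sigma_jp_j(Ax)_j+\sum_i\ln W_i(p).$$
The left side is nonnegative and vanishes at $x=q(p)$, which proves (1).

Taking $c=0$ and $p=0$ in this identity gives $R(x)\ge-\sum_i\ln(1+\sum_{e\in M_i}\omega_e)\ge-1$. The upper bound on $R$ follows from $a\ln a\le0$ on $[0,1]$.

For $x\in P$ we have $\sigma_j((Ax)_j-b_j)\le-\eta/2$. Since $T\eta/2\ge1$, (2) follows. ■

By (2), $e^{f_c}$ is integrable, so $\pi_c$ exists. Direct differentiation gives
$$\partial_jf_c(p)=T\sigma_j\big((Aq(p))_j-b_j\big).\tag{3}$$

The next lemma is the central estimate. Its bound does not depend on the costs or on how many rows an option touches.

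**Lemma 3.** *For all $c$, $\varphi(c)\le me^{-T\eta^2/48}\le1/(2K)$.*

*Proof:* Fix a row $j$, and write $\sigma=\sigma_j$ and $b=b_j$. Let $\lambda_i(p)=\mathbb E_{e\sim q_i(p)}A_{je}$ and $\lambda=\sum_i\lambda_i$. Put $v=\sigma\eta/12$, and define $s>0$ by $e^{-\sigma s}=1-v$. Let $p^+$ be $p$ with coordinate $j$ increased by $s$.

For $a\in[0,1]$ and $r>-1$ we have $(1+r)^a\le1+ra$. Hence
$$\frac{W_i(p^+)}{W_i(p)}=\mathbb E_{e\sim q_i(p)}(1-v)^{A_{je}}\le e^{-v\lambda_i(p)}.$$
It follows that
$$\pi_c(p^+)\ge\pi_c(p)\,(1-v)^{Tb}\,e^{Tv\lambda(p)}.$$
The translation $p\mapsto p^+$ maps the orthant into itself, so the left side integrates to at most 1. Thus $\mathbb Ee^{Tv\lambda(p)}\le(1-v)^{-Tb}$.

Given $p$, the $nT$ samples are independent. The same elementary inequality gives $\mathbb E[(1+v)^{T(AY)_j}\mid p]\le e^{Tv\lambda(p)}$. Therefore
$$\mathbb E(1+v)^{T(AY)_j}\le(1-v)^{-Tb}.$$

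If $\sigma((AY)_j-1)>\eta$, then $(1+v)^{T(AY)_j}\ge(1+v)^{T(1+\sigma\eta)}$ for either sign of $\sigma$. By Markov's inequality, this has probability at most $e^{-TI}$, where
$$I=(1+\sigma\eta)\ln(1+v)+b\ln(1-v)\ge\frac{\sigma\eta v}{2}-3v^2=\frac{\eta^2}{48}.$$
Here we used $\ln(1+r)\ge r-r^2$ for $|r|\le1/2$.

A union bound over the rows proves the first inequality. The second follows from the choice of $T$ and from $K\le2n(1+\varepsilon nC)/\eta$. ■

Since also $K\ge2$, Fact 2 applies in step 5.

**Lemma 4.** *The point $X=\mathrm{Select}(c)$ always lies in $P_\eta$, and*
$$\mathbb EX=(1-\theta)\,\mathbb E_{p\sim\pi_c}q(p)+\theta x^\circ.\tag{4}$$

*Proof:* Only the point $x^\circ+\xi(Y-x^\circ)$ needs checking. It lies in $\mathcal X$ by convexity. Its packing rows are at most $1+\xi n=1+\eta$. Its covering rows are at least $1-\xi\ge1-\eta$.

Let $Y=\mathrm{Draw}(c)$ and $V=\mathbb E[(Y-x^\circ)\mathbf 1\{Y\notin P_\eta\}]$. Step 4 has mean $\mathbb EY-V$, and step 5 has mean $x^\circ+K\xi V$. The terms in $V$ cancel because $\theta K\xi=1-\theta$. Finally, $\mathbb EY=\mathbb Eq(p)$. ■

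The rounding therefore always receives a valid input, and $z\in Z$.

### B. Differential Location Privacy

*Proof of Theorem 1, part 1:* Let $c,c'$ differ only in $c_i$, and put $\Delta=\|c_i-c_i'\|_\infty$.

At every $p$, the value $\ln W_i(p)$ changes by at most $\tau\Delta$, and the other sums $W_k(p)$ do not change. Allowing for normalization, $\pi_c(p)$ changes by a factor of at most $e^{2T\tau\Delta}$. Given $p$, the probability of each of $i$'s $T$ samples changes by a factor of at most $e^{2\tau\Delta}$. The other samples are unaffected. Since $4T\tau=\varepsilon/2$, Draw is $(\varepsilon/2)$-private.

Let $\mu_c$ be the law of $\mathrm{Draw}(c)$. The output of Select is a fixed function of one of the following records:

- step 4 with value $y$, of probability $(1-\theta)\mu_c(y)$;
- step 5 with heads and value $y\notin P_\eta$, of probability $\theta K\mu_c(y)$;
- step 5 with tails, of probability $\theta(1-K\varphi(c))$.

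The first two probabilities change by a factor of at most $e^{\varepsilon\Delta/2}$. For the third, put $a=K\varphi(c)$ and $a'=K\varphi(c')$. Then $a'\le1/2$ and $a\ge e^{-\varepsilon\Delta/2}a'$, so
$$\frac{1-a}{1-a'}\le1+\frac{a'}{1-a'}\big(1-e^{-\varepsilon\Delta/2}\big)\le e^{\varepsilon\Delta/2}.$$
Hence Select is $(\varepsilon/2)$-private, and so is $z$.

Now condition on $J$ and $u$, which do not depend on the reports. If $J=i$, the attacker's view is a function of $z$ and $c_{-i}$. If $J\ne i$, it also depends on the independent output $X'$, which is $(\varepsilon/2)$-private for $i$. Composition completes the proof. ■

### C. Approximate Social Cost Minimization

*Proof of Theorem 1, part 2:* By (1) and (3),
$$f_c(p)=T\tau\langle c,q(p)\rangle+TR(q(p))+\langle p,\nabla f_c(p)\rangle.$$
Integration by parts gives $\int p_j\,\partial_je^{f_c}\,dp=-\int e^{f_c}\,dp$, since the boundary terms vanish at zero and, by (2), at infinity. Thus $\mathbb E\langle p,\nabla f_c(p)\rangle=-m$.

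Take expectations, use $R\ge-1$, and bound $f_c$ by (2). For every $x\in P$ we obtain
$$\mathbb E\langle c,q(p)\rangle\le\langle c,x\rangle+\frac{\langle\ell,x\rangle+1}{\tau}+\frac{m}{T\tau}.$$
By (4), $\mathbb E\langle c,X\rangle$ exceeds the left side by at most $2\theta nC\le1/\varepsilon$. Substituting $\tau=\varepsilon/(8T)$ and using $\mathbb Ez=\alpha\mathbb EX$ gives the bound. ■

### D. Truthfulness

*Proof of Theorem 1, part 3:* By (1), $f_c(p)$ is a minimum of affine functions of $(c,p)$, so it is jointly concave. By Fact 1, the function
$$\Psi(c)=\frac{1-\theta}{T\tau}\ln\int_{\mathbb R_+^m}e^{f_c(p)}dp+\theta\langle c,x^\circ\rangle$$
is concave.

We have $\partial f_c(p)/\partial c_e=T\tau q_e(p)$, and (2) justifies differentiating under the integral. Comparing with (4) gives
$$\nabla\Psi(c)=\mathbb E\,\mathrm{Select}(c).$$
Participant $i$'s expected bonus is therefore
$$\alpha\int_0^1\big\langle\bar c-c_i,\nabla_i\Psi(c_i+u(\bar c-c_i),c_{-i})\big\rangle\,du=\alpha\big(\Psi(\bar c,c_{-i})-\Psi(c)\big).$$

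Suppose his true costs are $v_i$ and he reports $c_i$. His expected utility is
$$\alpha\Big(\Psi(\bar c,c_{-i})-\Psi(c)-\langle v_i-c_i,\nabla_i\Psi(c)\rangle\Big).$$
By concavity this is at most $\alpha(\Psi(\bar c,c_{-i})-\Psi(v_i,c_{-i}))$, with equality at $c_i=v_i$.

A truthful participant is reimbursed exactly in step 7, and the bonus is nonnegative. His utility is thus never negative. ■

### E. Running Time

Exact truthfulness calls for exact samples from $\pi_c$.

**Lemma 5.** *Let $f:\mathbb R_+^m\to\mathbb R$ be concave and let $G\ge1$ be an integer. Suppose that $f$ is $G$-Lipschitz in $\ell_1$ and that $f(p)\le f(0)+G-\|p\|_1$. Then the density proportional to $e^f$ can be sampled exactly with $\mathrm{poly}(m,G)$ expected operations and evaluations of $f$.*

*Proof:* Assume $f(0)=0$. Divide the box $[0,L]^m$ into $\Gamma=(L/h)^m$ cells of side $h=1/(4Gm)$. Choose an integer $L=\mathrm{poly}(m,G)$ with $L\ge G+\ln(2m)+m\ln(L/h^2)$. Then $me^{G-L}\le h^m/(2\Gamma)$.

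On the cell with lowest corner $v$, put $g=e^{f(v)+1/4}$. Outside the box, put $g(p)=e^{G-\|p\|_1}$. Then $g\ge e^f$ everywhere, and $g\le e^{1/2}e^f$ in the box.

Let $\nu$ be the distribution proportional to $g$, and let $\nu_0$ be $\nu$ conditioned on the box. The mass of $g$ is at least $h^m$ inside the box and at most $me^{G-L}$ outside. Hence $\nu\ge(1-\frac1{2\Gamma})\nu_0$.

Consider the lazy Metropolis walk on adjacent cells with stationary law $\nu_0$. Each transition between adjacent cells has probability $\Omega(1/m)$. Under the normalized restriction of $e^f$ to the box, a cell $Q$ has mass $\Theta(\nu_0(Q))$, and each of its facets has area $O(\nu_0(Q)/h)$. By Fact 4, the conductance is $\Omega(h/(m^{3/2}L))$.

Each cell has stationary probability at least $e^{-GmL}/\Gamma$. Run the walk from the origin cell for $t=\mathrm{poly}(m,G)$ steps and take a uniform point of the final cell. By Fact 4, we can choose $t$ so that the resulting law satisfies $\nu_t\le(1+\frac1{2\Gamma})\nu_0$. Consequently $(1-\frac1\Gamma)\nu_t\le\nu$.

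With probability $1-1/\Gamma$, sample from $\nu_t$. Otherwise compute $\nu_t$ explicitly and sample from the residual distribution $\Gamma\nu-(\Gamma-1)\nu_t$. The residual is uniform on each cell. Outside the box it is a product exponential law conditioned on some coordinate exceeding $L$, which we sample by first choosing the least such coordinate. This branch costs $\Gamma\cdot\mathrm{poly}(m,G)$ operations, so its expected cost is polynomial.

We now have an exact sample $p$ from $\nu$. Accept it with probability $e^{f(p)}/g(p)$, and repeat on rejection. Each attempt succeeds with probability at least $1/4$. ■

*Proof of Theorem 1, part 4:* Equation (3) gives $|\partial_jf_c|\le2Tn$, and (1) gives $f_c(0)\ge-T(\tau nC+1)$. Together with (2), these show that Lemma 5 applies with $G=\lceil Tn(2\tau C+\max_e\ell_e+2)\rceil$. So Draw takes expected polynomial time.

Step 4 calls Draw once. In expectation, step 5 makes at most $19K$ calls for the coin. Its rejection loop is entered with probability $K\varphi(c)$ and then makes $1/\varphi(c)$ calls on average, which adds at most $K$. Since $K$ is polynomially bounded, the claim follows. ■

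## VIII. Performance Evaluation

We now apply Theorem 1 to specific auctions and compare it with lower bounds. Throughout, $\Lambda=\ln(2mn(1+\varepsilon C)/\eta)$, so $T=O(\Lambda/\eta^2)$.

### A. Sensing Auctions

Give a trip with $s$ stops the weight $(2nm)^{-s}$. The weights sum to at most $n\sum_{s\ge1}(2n)^{-s}\le1$.

Each term of $W_i(p)$ is a product of factors for stops and legs. Dynamic programming over the last stop and the number of stops therefore evaluates $W_i$ and samples $q_i$. The costs in step 8 have the same form up to an additive constant. Thus the menus are tractable even when $\gamma$ is unbounded.

A *team* is a set of trips, by distinct participants, that visits each subtask exactly once. Its indicator vector $x$ has $\langle\ell,x\rangle=m\ln(2nm)$. Let $\mathsf{OPT}_B$ be the least total cost of $B$ teams that share no participant. Dropping a stop never increases cost, so $\mathsf{OPT}_1$ is the optimum with one trip per participant.

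Let $n_0$ be the larger of $\lceil m/\gamma\rceil$ and the largest task size. Dealing the subtasks cyclically, task by task, to $n_0$ participants gives a team without using any costs. Such teams provide $x^\circ$ below.

**Corollary 6** (One trip per participant). *Let $B=\lceil4\ln(4m)\rceil$, $\eta=1/2$ and $n\ge Bn_0$. There is a mechanism with properties 1, 3 and 4 of Theorem 1 that always covers every subtask and gives each participant at most one trip. Its expected cost is at most $\mathsf{OPT}_B+O(m\Lambda^3/\varepsilon)$.*

*Proof:* Use covering rows with $A_{je}=1/B$ when trip $e$ visits $j$. The sum of $B$ disjoint teams lies in $P$, so it suffices to give a $(1,1/2)$-rounding.

Take $x\in P_{1/2}$, restrict to its support, and append the idle coordinates. Given $w\ge0$ on these coordinates, subtract from each participant's weights their minimum. This shifts the weight of $x$ and of every assignment by the same amount.

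Let each participant independently take a zero-weight option with probability $1/2$, and otherwise sample from $x_i$. Each subtask is missed with probability at most $e^{-B/4}\le1/(4m)$. Hence
$$\frac{\langle w,z\rangle}{\langle w,x\rangle}+\#\{\text{missed subtasks}\}$$
has mean at most $3/4$, where $0/0=0$. The method of conditional expectations finds a cover with $\langle w,z\rangle\le\langle w,x\rangle$.

Fact 3 now gives a distribution on covers with mean at most $x$. Equality holds because each participant's coordinates sum to 1 in both vectors. ■

For example, if the market has $B$ disjoint teams of cost $O(\mathsf{OPT}_1)$ each, the multiplicative factor is $O(\log m)$. No such condition is needed when a participant can be dispatched repeatedly at additive cost, like a firm with several vehicles. Write $H_\gamma=\sum_{s\le\gamma}1/s$.

**Corollary 7** (Repeated trips). *Suppose $n\ge n_0$ and repeated dispatch is allowed. Put $\alpha=H_\gamma/(1-\eta)$. There is a mechanism with properties 1, 3 and 4 that always covers every subtask and has expected cost at most*
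$$\alpha\Big(\mathsf{OPT}_1+O\big(m\Lambda^2/(\eta^2\varepsilon)\big)\Big).$$
*Each participant makes at most $\alpha$ trips in expectation.*

*Proof:* Use covering rows with $A_{je}=1$ when $e$ visits $j$. For $x\in P_\eta$, the vector $x/(1-\eta)$ is a fractional cover. For any $w\ge0$, the greedy algorithm on the support of $x$ finds a cover of weight at most $\alpha\langle w,x\rangle$ [27]. Fact 3 gives a random cover with mean at most $\alpha x$. Add independent extra trips to make the mean exactly $\alpha x$. ■

The same rounding works for explicit menus with arbitrary costs. There, even nonprivate algorithms cannot beat the factor $\ln\gamma-O(\ln\ln\gamma)$ unless P = NP [28].

### B. Forward Auctions

**Corollary 8.** *Consider explicit menus, packing rows only, and values in $[0,C]$. Suppose that, for every subset of options and all nonnegative weights, a polynomial-time algorithm finds an integral point of $P$ on that subset with at least $1/\beta$ of the fractional optimum. Then there is a mechanism with integral feasible outcomes, properties 1, 3 and 4, and expected welfare at least*
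$$\frac{\mathsf{OPT}-O\big((T(k\ln N+1)+m)/\varepsilon\big)}{(1+\eta)\beta},$$
*where $k$ is the number of winners in an optimal assignment.*

*Proof:* Let costs be the negated values, and let $x^\circ=0$. If $x\in P_\eta$, then $x/(1+\eta)\in P$. Fact 3 gives a random integral packing with mean at least $x/((1+\eta)\beta)$. Deleting options independently makes this an equality. ■

This covers combinatorial auctions with $m$ items and public menus of bundles, where one may take $\beta=O(\sqrt m)$ [4].

### C. Lower Bounds

The following packing arguments apply regardless of truthfulness and running time.

**Theorem 9.** *(a) For every $m$ and every integer $r\ge4$, there is a sensing model with $n=rm$ in which every $\varepsilon$-private mechanism that covers all subtasks has expected cost at least $m\ln(r/2)/(4\varepsilon)$ on some profile with $\mathsf{OPT}_1=0$.*

*(b) For infinitely many $m$ there is a covering program with $n=2$, $\ln N=\Theta(m)$ and $\varepsilon C=O(m\ln m)$ with the following property. Every $\varepsilon$-private mechanism with outputs in $P_{1/4}$ has expected cost $\Omega(\ln m\ln N/\varepsilon)$ on some profile with optimum zero.*

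*Proof:* (a) Put $\kappa=0$ and $L=\ln(r/2)/\varepsilon$. Use $m$ single-subtask tasks whose sites are at least $2L/\rho$ apart. Place $r$ participants at distance $L/(2\rho)$ from each site. At each site, move one uniformly chosen participant onto the site. Then $\mathsf{OPT}_1=0$.

Fix a site and the choices at all other sites. Before the move, the $r$ events that a given local participant is the site's only visitor are disjoint. The move changes that participant's costs by at most $L$. So the moved participant is the only visitor with probability at most $e^{\varepsilon L}/r=1/2$.

Otherwise someone else arrives at the site along a leg costing at least $L/2$. Summing over sites gives expected cost at least $mL/4$.

(b) Let $t\ge6$ be even, $m=\binom{t}{t/2}$ and $r=\lceil e^m\rceil$. Each participant has $r$ options of each of $t$ types. For every set of $t/2$ types, one row requires total mass at least 1 on those types.

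Put $L=t\ln(r/256)/(8\varepsilon)$, and take costs in $[0,L]$. For each participant and type, mark one option uniformly at random. Marked options cost 0 and the others cost $L$. Putting mass $1/t$ on every marked option is feasible and free.

Suppose $x\in P_{1/4}$ costs at most $L/4$. Then every set of $t/2$ types carries marked mass at least $1/2$. So more than $t/2$ types contain a marked option with $x_e\ge1/(2t)$.

A fixed $x\in\mathcal X$ has at most $4t$ coordinates this large. It therefore meets this condition with probability at most $2^{4t}r^{-t/2}=(256/r)^{t/2}$ over the marks.

Compare with the profile in which all costs equal $L$, where the output is independent of the marks. By privacy for both participants, the cost is at most $L/4$ with probability at most
$$e^{2\varepsilon L}(256/r)^{t/2}=(256/r)^{t/4}\le1/2.$$
The expected cost is thus at least $L/8=\Omega(\ln m\ln N/\varepsilon)$. ■

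Part (a) shows that the additive term of Corollary 7 is optimal up to logarithmic factors for fixed $\eta$. The same argument gives a loss linear in $m$ under $(\varepsilon,\delta)$-privacy with $\delta\le1/2$, on replacing $e^{\varepsilon L}/r$ by $e^\varepsilon/r+\delta$ and taking $r\ge4e^\varepsilon$. The $O(\ln n)$ term stated in [1] should therefore be read with $m$ fixed.

On the programs of part (b), Theorem 1 with $Z=P_{1/4}$ and the identity rounding gives $O(\ln m\ln N/\varepsilon)$. Its bound is tight there up to a constant, so the logarithmic factor $T$ cannot be dropped in general.

## IX. Conclusions

GiPS gives a private counterpart of the Lavi–Swamy method for packing and covering programs with public constraints and coefficients at most the right-hand side. It preserves the rounding factor and exact truthfulness in expectation, and it protects each participant's whole cost vector while publishing the assignment.

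The additive loss is useful when costs are large compared with $1/\varepsilon$, as when the privacy radius is small compared with travel distances. The running time is a large polynomial, and the bonus is a high-variance lottery. With one trip per participant, our benchmark is $\mathsf{OPT}_B$ rather than $\mathsf{OPT}_1$. Improving that benchmark, and treating linear programs with arbitrary signed coefficients, are left open.
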